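\documentclass{article}
\usepackage[height=8.2in,width=5.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\msigma}{\bm{\Sigma}}
\newcommand{\mi}{\bm{I}}
\newcommand{\mb}{\bm{B}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mn}{\bm{N}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vz}{\bm{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
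\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}

\title{Ergodic Random Fields with\\ Exactly Elliptical Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether an elliptical model of image patches, such as the \emph{Elliptical Gamma Distribution} (EGD), can hold exactly in every patch of an ergodic image. The classical construction, a Gaussian field times one random scale, is not ergodic. We prove that on $\Z^d$ every Gaussian scale mixture whose scatter matrix has a spectral density is the exact patch law of a stationary mixing field. For $k\times k$ patches with $k\ge4$ we find a sharp threshold: the EGD of shape $a$ is a patch law for all such scatter matrices if and only if $a\le k^2/2$. In this range we also determine how fast the image can decorrelate. For spectral densities with fixed positive upper and lower bounds, the least possible correlation length is of order $k^2\sqrt{\Psi'(a)}$, where $\Psi'$ is the trigamma function. The field that attains this order has slowly varying contrast, and yet each patch is distributed exactly as if the contrast were constant across it.
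\end{abstract}

\section{Introduction}
Many signals are modeled locally by elliptical distributions. Examples are neighborhoods of wavelet coefficients in photographs~\cite{wainwright,portilla}, short stretches of speech~\cite{brehm}, and windows of radar clutter~\cite{ollila}. Each window is described by a fixed correlation structure and a random overall contrast.

Our main example is the mean-zero \emph{Elliptical Gamma Distribution} (EGD) on $\reals^q$, with density
\begin{equation}\label{eq:egd}
p(\vx;\msigma,a,b)\ \propto\ \bigl(\vx^\top\msigma^{-1}\vx\bigr)^{a-q/2}\exp\bigl(-b^{-1}\vx^\top\msigma^{-1}\vx\bigr).
\end{equation}
Hosseini, Sra, Theis and Bethge~\cite{hosseini} fit EGDs and their mixtures to $6\times6$ and $12\times12$ patches taken at random positions in natural images, and use the fit to estimate the redundancy per pixel. They name stochastic processes based on EGDs as an open direction.

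A basic question lies behind this direction. Patches overlap, so a law that is to hold at every position must be compatible with its own translates. Is there any stationary image whose patches follow~\eqref{eq:egd}? If so, can it be ergodic, so that the patches of a \emph{single} image display this law?

The two standard recipes do not answer the question. Multiplying a Gaussian field by one random scale gives exactly elliptical patches, but each sample image is then Gaussian, and ergodicity fails. Letting the scale vary in space, as in~\cite{lyu}, can restore ergodicity but loses ellipticity. Indeed, let $X_t=\sqrt{\tau_t}\,W_t$, with $W$ Gaussian white noise and $\tau$ an independent stationary field of finite variance. An elliptical pair $(X_0,X_t)$ must satisfy $\E X_0^4=3\,\E X_0^2X_t^2$, and this forces $\tau_0=\tau_t$ almost surely.

\subsection{Summary of main results}
We consider cubic patches of side $k$ in $\Z^d$, so that $q=k^d$, and scatter matrices that have a spectral density. We prove three results.

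\emph{Existence.} Every Gaussian scale mixture is the exact patch law of a mixing field, in fact of a factor of i.i.d.\ variables (Theorem~\ref{thm:gsm}). This covers the EGD with $a\le q/2$, and it extends to finite mixtures of such laws (Corollary~\ref{cor:mix}).

\emph{A threshold.} Let $d=2$ and $k\ge4$. For every $a>q/2$ there is a nonempty open set of scatter matrices for which no stationary field has EGD patches, although a Gaussian field exists (Theorem~\ref{thm:threshold}). Time series have no such obstruction.

\emph{The correlation length.} A field with EGD patches and $a\le q/2$ stays strongly dependent over distances of order $k\sqrt{q\,\Psi'(a)}$. For fixed $a$ this is $k^{1+d/2}$, much more than the patch size. We construct a field whose dependence decays exponentially at exactly this scale, with constants that depend only on $d$ and on the ratio between the upper and lower bounds of the spectral density (Theorem~\ref{thm:length}). The same theorem covers every Gaussian scale mixture whose log-scale has a log-concave density, including the multivariate $t$ and Laplace laws.

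\section{Background}
Fix $k\ge2$, and put $\Lambda=\{0,\dots,k-1\}^d$ and $q=k^d$. Distances between sites are measured in the maximum norm $|\cdot|$, and $B_r$ is the closed ball of radius $r$ about the origin. Constants $c,C>0$ depend only on $d$ unless we say otherwise.

The \emph{patch law} of a stationary field $X=(X_t)_{t\in\Z^d}$ is the law of $X_\Lambda$. We call $X$ a \emph{factor of i.i.d.} if $X_t=F((U_{t+s})_{s\in\Z^d})$ for a measurable $F$ and i.i.d.\ \emph{inputs} $U_s$. Such a field is stationary and mixing, hence ergodic.

An elliptical law with scatter $\msigma$ is the law of $R\msigma^{1/2}\mU$, where $\mU$ is uniform on the unit sphere of $\reals^q$ and $R>0$ is independent of $\mU$~\cite{fang}. Its characteristic function is $\psi(\vu^\top\msigma\vu)$, where $\psi$ is determined by the law of $R$. For the EGD, $R^2$ is gamma distributed with shape $a$ and scale $b$. Thus $\log R^2$ has a log-concave density and variance $\Psi'(a)$.

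A \emph{Gaussian scale mixture} (GSM) is the law of $e^{S/2}\msigma^{1/2}\mn$, where $\mn$ is standard Gaussian and the real variable $S$, the \emph{log-scale}, is independent of $\mn$. An EGD with $a<q/2$ is a GSM with $2e^S/b\sim\mathrm{Beta}(a,q/2-a)$; see also~\cite[App.~A]{hosseini}. For $a=q/2$ it is Gaussian.

Let $\Tc$ be the space of symmetric matrices $(\Sigma_{st})_{s,t\in\Lambda}$ whose entries depend only on $s-t$. We call $\msigma\in\Tc$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\Sigma_{st}=\int\cos\bigl(\theta\cdot(s-t)\bigr)f(\theta)\,d\theta
\end{equation}
for some nonzero integrable $f\ge0$, where $d\theta$ is the uniform probability measure on $(\reals/2\pi\Z)^d$. We call $f$ a spectral density of $\msigma$. Admissible matrices are positive definite. They are the natural class here, because every factor of i.i.d.\ with finite variance has a spectral density.

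We use two auxiliary facts throughout. The first reduces GSMs to white noise.

\begin{lemma}\label{lem:filter}
The admissible matrices form an open convex cone in $\Tc$, and each has a spectral density with $\sup f/\inf f<\infty$. If $\sup f/\inf f\le\kappa$, there is a real filter $\varphi$, supported in $B_{C(d,\kappa)k}$, such that $\varphi*W$ has patch covariance $\msigma$ when $W$ is unit white noise.
\end{lemma}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

\begin{lemma}\label{lem:net}
For each integer $L\ge1$ there is a random set $\Nc_L\subset\Z^d$, a factor of i.i.d., whose points are at mutual distance at least $L$ and such that every site is at distance less than $L$ from it. For every $r$, the set $\Nc_L\cap B_r$ agrees with a function of the inputs in $B_{2r}$ with probability at least $1-Ce^{-cr/L}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:net}.\end{proof}

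\subsection{Elliptical processes and marginal problems}
If \emph{all} finite-dimensional laws of an infinite nondegenerate process are elliptical, Schoenberg's theorem makes it a Gaussian process times one random scale~\cite{schoenberg,kano}. Vershik~\cite{vershik} showed that such a process can be ergodic only when it is Gaussian. We ask for ellipticity only on windows of a fixed size. For a recent survey of consistent non-Gaussian spatial models see~\cite{buecher}.

For $d=1$ existence is easy. If $\msigma\in\Tc$, the first and last $k-1$ coordinates of an elliptical vector have the same law, so the vector extends to a stationary Markov chain of order $k-1$. Autoregressions with multivariate $t$ marginals are built in this way~\cite{pitt}. For $d\ge2$, agreement on overlaps no longer suffices, even for covariances~\cite{rudin}. The closest earlier work concerns finite alphabets. Pivato~\cite{pivato} gave conditions for the existence of stationary, ergodic and weakly mixing extensions, and showed that the general problem is undecidable; see also~\cite{goldstein}. We know of no earlier solution for elliptical patch laws in $d\ge2$, and of no earlier determination of the optimal correlation length in any dimension.

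Our proofs borrow several tools. Section~\ref{sec:gsm} combines the Hoeffding expansion~\cite{hoeffding} with tilings by almost invariant sets in the manner of~\cite{ornstein}. Nets as factors of i.i.d.\ are studied in~\cite{holroyd}. Section~\ref{sec:upper} uses Wilson's layered multishift coupling~\cite{wilson}, moving maxima of Poisson points~\cite{dehaan}, McShane's Lipschitz formula~\cite{mcshane}, and path counting as in interacting particle systems~\cite{harris}. The new steps are the exact cancellation in Lemma~\ref{lem:cell}, the rigidity argument of Theorem~\ref{thm:schoenberg}, and the synchronization of jumps in Proposition~\ref{prop:fast}.

\section{Existence of fields with elliptical patches}
The main result of this section identifies the shape parameters for which the EGD is always a model of images.

\begin{theorem}\label{thm:threshold}
Let $d=2$, $k\ge4$ and $a,b>0$.
\begin{enumerate}[(i)]
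\setlength{\itemsep}{0pt}
\item If $a\le q/2$, then for every admissible $\msigma$ the EGD~\eqref{eq:egd} is the patch law of a factor of i.i.d.
\item If $a>q/2$, then for all $\msigma$ in a nonempty open set of admissible matrices it is not the patch law of any stationary field.
\end{enumerate}
\end{theorem}

The same value $a=q/2$ separates the nonconcave from the concave likelihoods in~\cite{hosseini}, and we keep those names for the two cases.

\subsection{The nonconcave case: $a\le q/2$}\label{sec:gsm}
We include the Gaussian $a=q/2$ here. Part (i) is a special case of the following theorem, which puts no condition on the log-scale.

\begin{theorem}\label{thm:gsm}
For every $d\ge1$, every GSM with an admissible scatter matrix is the patch law of a factor of i.i.d.
\end{theorem}

We cut the lattice into large cells, give each cell its own scale, and separate the cells by a neutral filler. Patches near a border then have the wrong law. The next lemma cancels this error exactly, by weak perturbations deep inside the cell. For a finite nonempty $D\subset\Z^d$, let $D^\circ=\{s:s-\Lambda\subset D\}$, and let $\partial D$ be the set of sites of $D$ within distance $3k$ of its complement.

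\begin{lemma}\label{lem:cell}
Let $\nu,\omega$ be probability measures on $\reals^J$ with $\omega\le K\nu$, and suppose that
\begin{equation}\label{eq:folner}
2(4k)^d(1+K)^q\,|\partial D|\le|D|.
\end{equation}
Then there is a law for $W_{D^\circ}$ such that, when $W$ is completed outside $D^\circ$ by independent variables of law $\omega$,
\begin{equation}\label{eq:cell}
\frac1{|D|}\sum_{t\in D}\Law(W_{t+\Lambda})=\nu^{\otimes\Lambda}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\chi=d\omega/d\nu-1$ and $\chi_A(x)=\prod_{s\in A}\chi(x_s)$. Then $|\chi|\le K$ and $\int\chi\,d\nu=0$. Start from independent variables with law $\nu$ on $D^\circ$ and law $\omega$ elsewhere. With respect to $\nu^{\otimes\Lambda}$, the patch at $t$ has density
\[
\prod_{s\in\Lambda:\ t+s\notin D^\circ}\bigl(1+\chi(x_s)\bigr)=\sum_{A\subset\Lambda:\ (t+A)\cap D^\circ=\emptyset}\chi_A(x).
\]
Since $D^\circ-A\subset D$, the sum of these densities over $t\in D$ is
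\begin{equation}\label{eq:error}
|D|+\sum_{\emptyset\ne A\subset\Lambda}n_A\chi_A,\qquad n_A=|D|-|D^\circ-A|.
\end{equation}
The coefficient $n_A$ does not change when $A$ is translated within $\Lambda$, and $0\le n_A\le|D\setminus D^\circ|\le|\partial D|$.

Let $g$ be the sum of $n_A\chi_A$ over one representative $A$ of each translation class of nonempty subsets of $\Lambda$. It has mean zero under $\nu^{\otimes\Lambda}$, and $|g|\le(1+K)^q|\partial D|$. Choose greedily, in lexicographic order, a maximal set of sites $y_1,\dots,y_M\in D\setminus\partial D$ at mutual distance at least $2k$. By~\eqref{eq:folner}, $M\ge|D|/(2(4k)^d)\ge\sup|g|$. Multiply the starting law by
\[
\prod_{i=1}^M\Bigl(1-\frac1M\,g(x_{y_i+\Lambda})\Bigr).
\]
This is a probability density, since the boxes $y_i+\Lambda$ are disjoint and lie in $D^\circ$.

A patch $t+\Lambda$ meets at most one of these boxes. If it meets one, then $t\in D$ and $t+\Lambda\subset D^\circ$. In its marginal density the term $\chi_{y_i+A}$ survives when $y_i+A\subset t+\Lambda$, and integrates to zero otherwise. As $t$ varies, every translate of $A$ inside $\Lambda$ occurs exactly once. Each box therefore changes~\eqref{eq:error} by $-M^{-1}\sum_{A\ne\emptyset}n_A\chi_A$, and the $M$ boxes together leave the constant $|D|$.
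\end{proof}

\begin{prop}\label{prop:white}
Let $\gamma$ be a random vector in $(0,\infty)^J$ and let $\nu_\gamma=N(0,\Diag\gamma)$. Then $\E\,\nu_\gamma^{\otimes\Lambda}$ is the patch law of an $\reals^J$-valued factor of i.i.d.
\end{prop}
\begin{proof}
Let $\omega$ be uniform on $[0,1]^J$. Each $d\omega/d\nu_\gamma$ is bounded. So, up to a null set, the range of $\gamma$ splits into finitely or countably many sets $\Gamma_j$, of probabilities $p_j>0$, such that $\omega\le K_j\nu_\gamma$ for $\gamma\in\Gamma_j$.

We build nested partitions $\Pc_0,\Pc_1,\dots$ of $\Z^d$ such that the cells of $\Pc_j$, $j\ge1$, satisfy~\eqref{eq:folner} with $K=K_j$. Let $\Pc_0$ consist of singletons, and suppose that the cells of $\Pc_{j-1}$ have diameter at most $w$. Merge those cells whose lexicographically first sites lie in the same Euclidean Voronoi region of $\Nc_L$, breaking ties lexicographically. Each region is convex, contains a ball of radius $L/2$ and has diameter $O(L)$. The merged cell $D$ differs from the region only within distance $w$ of its boundary. Hence $|\partial D|/|D|=O((w+k)/L)$ for large $L$, and a large deterministic $L$ gives $\Pc_j$.

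Mark each cell of $\Pc_j$, $j\ge1$, independently with probability $r_j=p_j/(p_1+\dots+p_j)$. The highest marked cell containing a given site has level $j$ with probability $r_j\prod_{i>j}(1-r_i)=p_j$. These probabilities sum to one, so the highest marked cells form a partition. Give each of them an independent label, distributed as $\gamma$ conditioned on $\Gamma_j$, where $j$ is its level. The label of the cell $D_0$ containing the origin has the law of $\gamma$.

Now fill the sets $D^\circ$ independently by Lemma~\ref{lem:cell}, using the label of $D$, and give all other sites independent values of law $\omega$. Every step commutes with translations, and the randomness of a cell can be read from the input at its first site. So $W$ is a factor of i.i.d.

A patch $t+\Lambda$ can meet $D^\circ$ only if $t\in D$. Hence~\eqref{eq:cell} holds in each cell, conditionally on the labeled partition. Let $F_t$ be the conditional law of $W_{t+\Lambda}$. Shifting the $t$th term below by $-t$ and using stationarity gives
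\[
\E\,\nu_\gamma^{\otimes\Lambda}=\sum_t\E\frac{1\{t\in D_0\}F_t}{|D_0|}=\sum_t\E\frac{1\{-t\in D_0\}F_0}{|D_0|}=\E F_0=\Law(W_\Lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gsm}]
Take the filter $\varphi$ of Lemma~\ref{lem:filter}. The vector $(\varphi*W)_\Lambda$ depends only on the values of $W$ in some larger cube. Apply Proposition~\ref{prop:white} to cubes of that size, with $J=1$ and $\gamma=e^S$. Then $X=\varphi*W$ has the required patch law.
\end{proof}

\subsection{The concave case: $a>q/2$}
Let $d=2$. The obstruction is a local form of Schoenberg's theorem. A radial law that is compatible with every scatter matrix must come from a spherical law in about twice as many dimensions as the patch has pixels.

\begin{theorem}\label{thm:schoenberg}
Let $d=2$ and $k\ge4$. Call the law of $R$ \emph{universal} if $R\msigma^{1/2}\mU$ is distributed as the patch of some stationary field for every admissible $\msigma$.
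\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item If it is universal and $\E e^{\epsilon R}<\infty$ for some $\epsilon>0$, then $R\mU$ is a marginal of a spherical law in dimension $2(k-1)^2$.
\item If $R\mU$ is a marginal of a spherical law in dimension $(2k-1)^2+1$, then it is universal.
\end{enumerate}
\end{theorem}

The reason is that two linear recurrences which fit inside a patch can have a solution space that is finite-dimensional but larger than the patch. The next lemma provides suitable recurrences. For $\vu\in\reals^\Lambda$ write $\hat u(\theta)=\sum_su_se^{i\theta\cdot s}$.

\begin{lemma}\label{lem:freq}
Let $m=(k-1)^2$. There are $2m$ distinct points $\pm\theta_1,\dots,\pm\theta_m$ of $(\reals/2\pi\Z)^2$ with the following properties.
\begin{enumerate}[(a)]
\setlength{\itemsep}{0pt}
\item They are exactly the common zeros of $\hat p_1$ and $\hat p_2$ for some $p_1,p_2\in\reals^\Lambda$.
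\item The image of the map $\vu\mapsto(|\hat u(\theta_j)|^2)_{j\le m}$ has nonempty interior in $\reals^m$.
\item No nontrivial integer combination of $\theta_1,\dots,\theta_m$ vanishes.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:freq}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schoenberg}]
(i) The set of $\msigma\succeq0$ for which $\psi(\vu^\top\msigma\vu)$ is the characteristic function of a patch law is closed. Indeed, along a convergent sequence of such matrices the one-site laws are tight, so a subsequence of the fields converges weakly to a stationary field.

Put $\Sigma^0_{st}=\sum_j\cos(\theta_j\cdot(s-t))$, so that $\vu^\top\msigma^0\vu=\sum_j|\hat u(\theta_j)|^2$. Concentrating $f$ in~\eqref{eq:adm} near the $\theta_j$ shows that $\msigma^0$ is a limit of admissible matrices. Hence some stationary field $X$ has $X_\Lambda\sim R(\msigma^0)^{1/2}\mU$.

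By (a), $\langle p_1,X_\Lambda\rangle=\langle p_2,X_\Lambda\rangle=0$ almost surely. The spectral measure of $X$ is therefore carried by $\{\pm\theta_j\}$, and
\begin{equation}\label{eq:waves}
X_t=\sum_{j=1}^m\re\bigl(z_je^{i\theta_j\cdot t}\bigr)
\end{equation}
for a unique random vector $\vz\in\mathbb{C}^m$. It is a linear function of finitely many $X_t$, so it has an exponential moment.

By stationarity, the law of $\vz$ is invariant under $(z_j)\mapsto(z_je^{i\theta_j\cdot t})$ for all $t\in\Z^2$. By (c) and Kronecker's theorem, it is invariant under arbitrary separate rotations of the $z_j$. Its characteristic function $\Xi(\zeta)=\E\exp(i\sum_j\re z_j\zeta_j)$ thus depends only on the moduli $|\zeta_j|$. By~\eqref{eq:waves},
\begin{equation}\label{eq:spherical}
\Xi(\zeta)=\psi\Bigl(\sum\nolimits_j|\zeta_j|^2\Bigr)
\end{equation}
whenever $\zeta=(\hat u(\theta_j))_j$. By (b), this identity holds on a nonempty open subset of $\mathbb{C}^m=\reals^{2m}$.

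Both sides are real analytic. For $\Xi$ this follows from the exponential moment. For the same reason $r\mapsto\psi(r^2)$ is analytic, and it is even, so $\psi$ is analytic on $[0,\infty)$. Hence~\eqref{eq:spherical} holds everywhere. So $\vz$ is spherical in $\reals^{2m}$, and its $q$-dimensional marginal is $R\mU$.

(ii) The space $\Tc$ has dimension $N=((2k-1)^2+1)/2$. By Carath\'eodory's theorem, an admissible matrix has entries $\sum_{j\le N}w_j\cos(\vartheta_j\cdot(s-t))$ with $w_j\ge0$. Take a spherical $\vz\in\mathbb{C}^N$ with marginal $R\mU$. Then $X_t=\sum_j\sqrt{w_j}\re(z_je^{i\vartheta_j\cdot t})$ is stationary, and its patch has characteristic function $\psi(\vu^\top\msigma\vu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Part (i) follows from Theorem~\ref{thm:gsm}. For (ii), suppose that the radial law of the EGD is universal. Since $2(k-1)^2>q$ for $k\ge4$, the vector $R\mU$ is then the projection of a spherical vector in $\reals^{q+1}$. The projection of a uniform point on a sphere of radius at most $r_0$ in $\reals^{q+1}$ lies in the ball of radius $\epsilon\le r_0$ with probability at least $c_q(\epsilon/r_0)^q$. Hence $\liminf_{\epsilon\to0}\epsilon^{-q}\,\Pb(R\le\epsilon)>0$. But $\Pb(R\le\epsilon)=O(\epsilon^{2a})$ and $2a>q$, a contradiction. So some admissible $\msigma$ has no field. These $\msigma$ form an open set, by the closedness shown above.
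\end{proof}

\begin{rmk}
Part (ii) cannot hold for every $\msigma$. For $\msigma=\mi$, repeating one spherical patch periodically gives a stationary field, whatever the radial law. The matrices found by our proof lie near the singular matrix $\msigma^0$. The obstruction differs from that of~\cite{rudin}, since each of them is the patch covariance of a Gaussian field.
\end{rmk}

\section{The optimal correlation length}\label{sec:length}
Condition~\eqref{eq:folner} asks for cells that are exponentially large in $q$. We now find the true scale on which a field with elliptical patches can forget its contrast. For a stationary field $X$ define
\[
\beta(t)=d_{\mathrm{TV}}\bigl(\Law(X_\Lambda,X_{t+\Lambda}),\ \Law(X_\Lambda)^{\otimes2}\bigr),\qquad
\xi(X)=\sup\{|t|:\beta(t)>\tfrac12\}.
\]
We call $\xi(X)$ the \emph{correlation length}.

\begin{theorem}\label{thm:length}
Let $\mu$ be an EGD with $a\le q/2$, or a GSM whose log-scale has a log-concave density. Suppose that its scatter matrix $\msigma$ is admissible, and put
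\[
\xi_*=k\sqrt{q\,\Var(\log R^2)},
\]
which equals $k\sqrt{q\,\Psi'(a)}$ for the EGD.
\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item Every stationary field with patch law $\mu$ has $\xi(X)\ge c\,\xi_*$.
\item If $\msigma$ has a spectral density with $\sup f/\inf f\le\kappa$, then some factor of i.i.d.\ with patch law $\mu$ has $\beta(t)\le Ce^{-c|t|/\xi_*}$ for all $t$, and so $\xi(X)\le C\xi_*$. Here the constants depend only on $d$ and $\kappa$.
\end{enumerate}
\end{theorem}

\subsection{The lower bound}
Two patches with a large overlap must have nearly the same radius. We state this in a form that also allows an inexact patch law.

\begin{prop}\label{prop:lower}
Let $\mu$ be elliptical with admissible scatter, and let $\log R^2$ have a density bounded by $M$. Let $X$ be stationary, with patch law within total variation distance $\epsilon$ of $\mu$. Then for $t\ne0$ and $m=\lceil3|t|/k\rceil$,
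\[
\beta(t)\ge1-C\bigl(mM/\sqrt q\bigr)^{1/2}-(2m+1)\epsilon.
\]
\end{prop}
\begin{proof}
For a set $A$ contained in a patch, put $H(A)=\log(X_A^\top\msigma_A^{-1}X_A)$, with $H(A)=0$ if $X_A=0$. As $\msigma\in\Tc$, the submatrix $\msigma_A$ does not depend on which patch we use. Under $\mu$ and for $A\subsetneq\Lambda$, the difference $H(A)-H(\Lambda)$ is the logarithm of a $\mathrm{Beta}(|A|/2,(q-|A|)/2)$ variable. Its mean depends only on $|A|$, and its variance is $\Psi'(|A|/2)-\Psi'(q/2)\le6/|A|$.

Fix $\delta>0$ and write $[Y]=\E\min(|Y|,\delta)$, which is subadditive. If $|s|\le k/2$, then $A=\Lambda\cap(s+\Lambda)$ has at least $q/2^d$ sites. Compare both patches with $A$. The two means cancel, and we get
\[
[H(\Lambda)-H(s+\Lambda)]\le C/\sqrt q+2\epsilon\delta.
\]
The vector $t$ is a sum of $m$ such steps. Hence
\[
\Pb\bigl(|H(\Lambda)-H(t+\Lambda)|<\delta\bigr)\ge1-\frac{Cm}{\delta\sqrt q}-2m\epsilon.
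\]
For independent patches the same event has probability at most $2M\delta+\epsilon$. Subtract, and take $\delta^2=m/(M\sqrt q)$.
\end{proof}

\subsection{The upper bound}\label{sec:upper}
We first construct white noise with a slowly varying scale. Say that the patch of a factor of i.i.d.\ is \emph{localized at scale $\xi$} if, for every $r$, it agrees with a function of the inputs in $B_r$ with probability at least $1-Ce^{-cr/\xi}$. Functions of disjoint sets of inputs are independent. So localization at scale $\xi$ implies $\beta(t)\le Ce^{-c|t|/\xi}$, with new constants.

\begin{prop}\label{prop:fast}
Let $S$ have distribution function $G$ and a density $g$ with
\begin{equation}\label{eq:cheeger}
g\ge h\,G(1-G)\quad\text{almost everywhere},
\end{equation}
where $h>0$. Then the law of $e^{S/2}\mn$ is the patch law of a factor of i.i.d.\ whose patch is localized at scale $k(1+\sqrt q/h)$.
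\end{prop}

We regard the log-scale as a time variable. Each block of about $q$ pixels carries a process that is Gaussian with variance $e^s$ at time $s$, but that changes only by jumps. Different blocks are stopped at different times. We arrange that nearby jumps are always passed in their original order. A patch then shows a state that all its blocks occupied at one common time, and we shall see that this state has exactly the right law.

The jump process is Wilson's layered multishift coupling~\cite{wilson}, applied to the logarithm of the radius.

\begin{lemma}\label{lem:ladder}
For each $n\ge1$ there is a right-continuous step process $(Y(s))_{s\in\reals}$ in $\reals^n$ with $Y(s)\sim N(0,e^s\mi)$. Its jump times form a random two-sided arithmetic progression, and their mean measure is at most $\sqrt n$ times Lebesgue measure.
\end{lemma}
\begin{proof}
The density $p$ of $\log\chi^2_n$ is unimodal. Its maximum is $x^xe^{-x}/\Gamma(x)\le\sqrt{x/2\pi}$, where $x=n/2$. For $0<y<\max p$ write $\{p>y\}=(l,l+w)$. Draw $y$ with density $w=w(y)$, and then draw $u$ uniformly in $[0,w)$. Let $Q(s)$ be the point of $u+w\Z$ in $(s+l,s+l+w]$. Given $y$, the variable $Q(s)-s$ is uniform on $(l,l+w]$, so its unconditional density is $p$. The jumps of $Q$ occur at $u-l+w\Z$, and have intensity $\E(1/w)=\max p$. Take $Y(s)$ to be $e^{Q(s)/2}$ times an independent uniform unit vector.
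\end{proof}

We also need a slowly varying field of target scales.

\begin{lemma}\label{lem:contrast}
Assume~\eqref{eq:cheeger} and let $L>0$. There is a random function $(S(x))_{x\in\reals^d}$, a factor of i.i.d., that is $2/(hL)$-Lipschitz and has distribution function $G$ at every $x$. For every integer $\rho\ge1$, its restriction to $B_\rho$ agrees with a function of the inputs in $B_{8\rho}$ with probability at least $1-Ce^{-\rho/L}$.
\end{lemma}
\begin{proof}
Let $(x_i,y_i)$ be Poisson points in $\reals^d\times\reals$ with intensity $c_0e^{-y}dx\,dy$, where $c_0\int e^{-|x|}dx=1$. The field $Z(x)=\max_i(y_i-|x-x_i|)$ is $1$-Lipschitz and $\Pb(Z(x)\le z)=\exp(-e^{-z})$. If $Z'$ is an independent copy, then $Z(x)-Z'(x)$ is standard logistic. By~\eqref{eq:cheeger}, the function $\log(G/(1-G))$ has a $1/h$-Lipschitz inverse $F$ on $\reals$. Put $S(x)=F(Z(x/L)-Z'(x/L))$. The input at $t$ consists of the points with $Lx_i\in t+[0,1)^d$.

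Let $r=\rho/L$. We have $Z(0)>-r$ except with probability $e^{-r}$. In that case $Z>-2r$ on $B_r$, so only points with $y_i-|x_i|>-3r$ affect $Z$ on $B_r$. The expected number of these with $|x_i|>8r$ is $c_0e^{3r}\int_{|x|>8r}e^{-|x|}dx\le2^de^{-r}$. The same holds for $Z'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
\emph{Step 1: blocks and jumps.} Assign each site to a nearest point of $\Nc_k$, breaking ties lexicographically. This partitions $\Z^d$ into blocks of at most $(2k)^d$ sites, indexed by their centers $z\in\Nc_k$. Call two centers \emph{neighbors} if their distance is at most $3k$. A center has at most $\Delta=7^d$ neighbors, itself included. Blocks that meet a common patch have neighboring centers.

Given $\Nc_k$, attach to the blocks independent processes $Y_z$ from Lemma~\ref{lem:ladder}, with one coordinate for each site of the block. Together they define a field $Y(s)$, which is white noise of variance $e^s$ for each fixed $s$. A \emph{jump} is a pair $(z,\tau)$ such that $Y_z$ jumps at time $\tau$. The jumps of one block have intensity at most $\lambda=(2k)^{d/2}$.

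\emph{Step 2: displaced positions.} A \emph{chain} from $(z,s)\in\Nc_k\times\reals$ is a sequence of jumps $(z_1,\tau_1),\dots,(z_m,\tau_m)$, $m\ge0$, in which $z_j$ is a neighbor of $z_{j-1}$. Here $(z_0,\tau_0)=(z,s)$. Its \emph{cost} is $\sum_j|\tau_j-\tau_{j-1}|$ and its endpoint is $z_m$. It is \emph{simple} if $z_1,\dots,z_m$ are distinct. If $z_i=z_j$ with $1\le i<j$, we can delete the jumps numbered $i+1,\dots,j$ without raising the cost or changing the endpoint. So every chain can be reduced to a simple one. Put
\[
\ell=\frac1{2e^2\Delta\lambda},\qquad v=\frac{6k}{\ell}=C\,k\sqrt q.
\]
Define $\pi(z,s)\in\reals^d$ coordinate by coordinate:
\begin{equation}\label{eq:pi}
\pi^{(i)}(z,s)=\inf\bigl\{z_m^{(i)}+v\cdot\mathrm{cost}\bigr\},
\end{equation}
where the infimum runs over all chains from $(z,s)$. Let $\pi_n$ be the same infimum over chains with fewer than $n$ jumps. The empty chain is allowed, so $|\pi_n(z,s)-z|\le3kn$.

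We check that long chains do not matter. Distinct blocks are independent given $\Nc_k$. So the conditional expected number of simple chains from $(z,s)$ with $m$ jumps and cost at most $m\ell$ is at most
\[
\Delta^m\lambda^m\frac{(2m\ell)^m}{m!}\le e^{-m}.
\]
Let $E(z,s,n)$ be the event that no such chain exists for any $m\ge n$. It fails with conditional probability at most $2e^{-n}$. On this event, if $|s'-s|\le n\ell/2$, a simple chain from $(z,s')$ with $m\ge n$ jumps costs at least $m\ell/2$. Its value in~\eqref{eq:pi} is at least $z^{(i)}-3km+vm\ell/2=z^{(i)}$, which is the value of the empty chain. Therefore
\begin{equation}\label{eq:trunc}
\pi(z,s')=\pi_n(z,s')\quad\text{on }E(z,s,n),\text{ whenever }|s'-s|\le n\ell/2.
\end{equation}
Almost surely $E(z,0,n)$ holds for all large $n$, so $\pi$ is finite everywhere.

By the triangle inequality, $\pi(z,\cdot)$ and $\pi_n(z,\cdot)$ are $v$-Lipschitz. Moreover, if $(z,\tau)$ and $(z',\tau')$ are jumps with neighboring centers, then
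\begin{equation}\label{eq:sync}
|\pi(z,\tau)-\pi(z',\tau')|\le v\,|\tau-\tau'|.
\end{equation}
To see this, put $(z',\tau')$ in front of a chain from $(z',\tau')$. The result is a chain from $(z,\tau)$ whose cost is larger by $|\tau-\tau'|$. Then exchange the two jumps.

\emph{Step 3: the field.} Take $S(\cdot)$ from Lemma~\ref{lem:contrast} with $L=4v/h$, independent of everything so far. It is $1/(2v)$-Lipschitz. For each center $z$, the map $s\mapsto S(\pi(z,s))$ is thus a contraction. Let $T_z$ be its fixed point, and define
\[
W=Y_z(T_z)\quad\text{on the block of }z.
\]
The construction commutes with translations, so $W$ is a factor of i.i.d. Call a jump $(z,\tau)$ \emph{passed} if $\tau\le T_z$. Since $s-S(\pi(z,s))$ is strictly increasing in $s$,
\begin{equation}\label{eq:passed}
(z,\tau)\text{ is passed}\iff\tau\le S(\pi(z,\tau)).
\end{equation}

\emph{Step 4: the patch law is exact.} List the jumps of all blocks that meet $\Lambda$ as $(z_j,\tau_j)_{j\in\Z}$, in increasing order of time. Almost surely the times are distinct, and $\tau_j\to\pm\infty$ as $j\to\pm\infty$. All these centers are neighbors. By~\eqref{eq:sync}, the quantity $\tau_j-S(\pi(z_j,\tau_j))$ grows by at least $(\tau_{j+1}-\tau_j)/2$ from $j$ to $j+1$. So there is an index $j^*$ such that the passed jumps in the list are exactly those with $j\le j^*$. Each of these blocks has then made the same jumps by time $T_z$ as by time $\tau_{j^*}$, which gives
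\[
W_\Lambda=Y(\tau_{j^*})_\Lambda.
\]
Now condition on $\Nc_k$ and all the $Y_z$. This fixes the times $\tau_j$ and the points $\pi(z_j,\tau_j)$, while $S(\cdot)$ still has the same law at every point. By~\eqref{eq:passed}, the conditional probabilities satisfy
\[
\Pb(j^*\ge j)=\Pb\bigl(S(\pi(z_j,\tau_j))\ge\tau_j\bigr)=\Pb\bigl(S(0)\ge\tau_j\bigr).
\]
Thus $j^*$ has the same conditional law as $\max\{j:\tau_j\le S(0)\}$. It follows that $W_\Lambda$ has the law of $Y(S(0))_\Lambda$. As $S(0)$ is independent of $Y$, this is the law of $e^{S/2}\mn$.

\emph{Step 5: localization.} Fix $n\ge1$, and let $z$ be the center of a block that meets $\Lambda$. There are at most $\Delta$ such centers, all in $B_{2k}$. Let $T_z^n$ be the fixed point of $s\mapsto S(\pi_n(z,s))$. Then
\[
|T_z^n-S(z)|\le\frac{3kn}{2v}=\frac{n\ell}4.
\]
By~\eqref{eq:trunc}, $T_z=T_z^n$ on $E(z,S(z),n)$. Since $S(\cdot)$ is independent of the net and the jumps, these events hold for all the centers in question except with probability $2\Delta e^{-n}$.

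The values $Y_z(T_z^n)$ depend only on the net, the inputs of the processes $Y_z$, and the function $S(\cdot)$ inside $B_\rho$, where $\rho=3kn+4k$. By Lemmas~\ref{lem:net} and~\ref{lem:contrast}, $W_\Lambda$ therefore agrees with a function of the inputs in $B_{8\rho}$ except with probability
\[
2\Delta e^{-n}+Ce^{-c\rho/k}+Ce^{-\rho/L}.
\]
As $n$ is arbitrary, the patch is localized at scale $k+L\le Ck(1+\sqrt q/h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
We use two facts about a log-concave density $g$ on $\reals$ with variance $\sigma^2$ and distribution function $G$. It satisfies $g\le1/\sigma$~\cite[Lemma~5.5]{lovasz}, and $g\ge\min(G,1-G)/(\sqrt3\,\sigma)$~\cite[Prop.~4.1]{bobkov}.

Put $V=\Var(\log R^2)$. Since $\log R^2=S+\log\chi_q^2$ with independent terms, $V=\Var S+\Psi'(q/2)\ge\Var S+2/q$. Under either hypothesis $\log R^2$ has a log-concave density.

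(i) Apply Proposition~\ref{prop:lower} with $\epsilon=0$ and $M=V^{-1/2}$. It gives $\beta(t)>1/2$ whenever $1\le\lceil3|t|/k\rceil\le c\sqrt{qV}$. This proves the claim when $qV$ exceeds a constant. Otherwise we use $\xi(X)\ge k-1$, which holds because overlapping patches share a pixel whose law has no atoms.

(ii) We first check~\eqref{eq:cheeger} with $1/h\le\sqrt{3V}$. If $S$ has a log-concave density, this is the second fact above. For an EGD with $a<q/2$, a translate of $S$ has density proportional to $e^{as}(1-e^s)^{q/2-a-1}$ on $s<0$. This is log-concave when $a\le q/2-1$. When $a>q/2-1$, the function $g(s)e^{-as}$ increases on the support, so $G\le g/a$ there. We may then take $h=a$, and $1/a\le\sqrt{\Psi'(a)}$.

Take the filter $\varphi$ of Lemma~\ref{lem:filter}. The vector $(\varphi*W)_\Lambda$ depends on $W$ in a cube of side $k'\le C(d,\kappa)k$. Apply Proposition~\ref{prop:fast} with $k'$ in place of $k$. For the Gaussian EGD, take $W$ to be white noise instead. Then $X=\varphi*W$ has patch law $\mu$. With constants depending on $d$ and $\kappa$, its patch is localized at scale $k(1+\sqrt{qV})\le2\xi_*$.
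\end{proof}

\section{Mixture modeling}
The existence theorem extends to mixtures whose components have different scatter matrices.

\begin{corr}\label{cor:mix}
Every finite mixture of GSMs with admissible scatter matrices is the patch law of a factor of i.i.d. In particular, this holds for mixtures of EGDs with admissible scatter matrices and shapes at most $q/2$.
\end{corr}
\begin{proof}
Let the components have scatter matrices $\msigma_1,\dots,\msigma_J$ and log-scales $S_1,\dots,S_J$. By Lemma~\ref{lem:filter}, the matrices $\mb_j=\msigma_j-\epsilon\sum_l\msigma_l$ are admissible for a small $\epsilon\in(0,1/J)$, and they have filters $\varphi_j$. Moreover,
\[
\msigma_i=\sum\nolimits_j\gamma_{ij}\mb_j,\qquad\gamma_{ij}=\delta_{ij}+\frac{\epsilon}{1-J\epsilon}>0.
\]
Let $I$ be the random index of the component. Apply Proposition~\ref{prop:white} on a large enough cube with $\gamma=e^{S_I}(\gamma_{Ij})_{j\le J}$, and put $X=\sum_j\varphi_j*W^{(j)}$.
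\end{proof}

\section{Application: patch models of natural images}
By the ergodic theorem, the empirical distribution of the patches in one sample of any of our factors of i.i.d.\ converges to the prescribed law. So for $a\le q/2$ and admissible scatter, fitting an EGD to all overlapping patches of a single image is consistent with an actual image model.

Section~\ref{sec:length} also limits how well a single EGD can fit large patches.

\begin{corr}
Let $X$ be a stationary field on $\Z^2$ whose $k\times k$ patches have correlation length $\xi<\infty$. Consider an EGD with admissible scatter and $k^2\sqrt{\Psi'(a)}\ge C(k+\xi)$. Its total variation distance from the patch law of $X$ is at least $c\,k/(k+\xi)$.
\end{corr}
\begin{proof}
Apply Proposition~\ref{prop:lower} with $|t|=\xi+1$ and $M=\Psi'(a)^{-1/2}$. Then $\beta(t)\le1/2$ and $m\le3(k+\xi)/k$. For large $C$ the middle term of the bound is at most $1/4$, so $(2m+1)\epsilon\ge1/4$.
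\end{proof}

For example, suppose that the correlation length of an image ensemble grows at most in proportion to the patch side. Then EGDs with admissible scatter and bounded shape stay at a constant distance from its patch law as $k\to\infty$.

\section{Discussion and future work}
We showed that exact local ellipticity is compatible with mixing for all Gaussian scale mixtures with admissible scatter. For planar patches of side at least four, $a=q/2$ is the largest EGD shape that is compatible with every admissible scatter matrix. Below this threshold, and for well-conditioned spectra, we determined the optimal correlation length up to constants.

Several questions remain. We do not know the largest possible shape for a \emph{given} scatter matrix, and our obstruction covers neither $k\le3$ nor $d\ge3$. The two dimensions in Theorem~\ref{thm:schoenberg} differ by a factor of about two. Corollary~\ref{cor:mix} needs each component to have a translation-invariant scatter matrix, whereas components fitted to images often describe edges at particular positions. Finally, it would be useful to know whether the field of maximal entropy with given EGD patches is ergodic, since that field would give the least redundancy per pixel that the patch model implies.

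\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}
\bibitem{bobkov} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 27:1903--1921, 1999.
\bibitem{brehm} H.~Brehm and W.~Stammler. Description and generation of spherically invariant speech-model signals. \emph{Signal Processing}, 12:119--141, 1987.
\bibitem{buecher} A.~B\"ucher and N.~Klein. Copulas for geostatistical data: foundations, modeling principles and statistical inference. arXiv:2607.23063, 2026.
\bibitem{dehaan} L.~de Haan. A spectral representation for max-stable processes. \emph{Ann. Probab.}, 12:1194--1204, 1984.
\bibitem{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{fang} K.-T. Fang, S.~Kotz, and K.~W. Ng. \emph{Symmetric Multivariate and Related Distributions}. Chapman and Hall, 1990.
\bibitem{goldstein} S.~Goldstein, T.~Kuna, J.~L. Lebowitz, and E.~R. Speer. Translation invariant extensions of finite volume measures. \emph{J. Stat. Phys.}, 166:765--782, 2017.
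\bibitem{harris} T.~E. Harris. Nearest-neighbor Markov interaction processes on multidimensional lattices. \emph{Adv. Math.}, 9:66--89, 1972.
\bibitem{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.
\bibitem{holroyd} A.~E. Holroyd, O.~Schramm, and D.~B. Wilson. Finitary coloring. \emph{Ann. Probab.}, 45:2867--2898, 2017.
\bibitem{hosseini} R.~Hosseini, S.~Sra, L.~Theis, and M.~Bethge. Inference and mixture modeling with the elliptical gamma distribution. arXiv:1410.4812, 2014.
\bibitem{kano} Y.~Kano. Consistency property of elliptical probability density functions. \emph{J. Multivariate Anal.}, 51:139--147, 1994.
\bibitem{lovasz} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.
\bibitem{lyu} S.~Lyu and E.~P. Simoncelli. Modeling multiscale subbands of photographic images with fields of Gaussian scale mixtures. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 31:693--706, 2009.
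\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.
\bibitem{ollila} E.~Ollila, D.~E. Tyler, V.~Koivunen, and H.~V. Poor. Complex elliptically symmetric distributions: survey, new results and applications. \emph{IEEE Trans. Signal Process.}, 60:5597--5625, 2012.
\bibitem{ornstein} D.~S. Ornstein and B.~Weiss. Entropy and isomorphism theorems for actions of amenable groups. \emph{J. Analyse Math.}, 48:1--141, 1987.
\bibitem{pitt} M.~K. Pitt and S.~G. Walker. Extended constructions of stationary autoregressive processes. \emph{Statist. Probab. Lett.}, 76:1219--1224, 2006.
\bibitem{pivato} M.~Pivato. Building a stationary stochastic process from a finite-dimensional marginal. \emph{Canad. J. Math.}, 53:382--413, 2001.
\bibitem{portilla} J.~Portilla, V.~Strela, M.~J. Wainwright, and E.~P. Simoncelli. Image denoising using scale mixtures of Gaussians in the wavelet domain. \emph{IEEE Trans. Image Process.}, 12:1338--1351, 2003.
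\bibitem{rudin} W.~Rudin. The extension problem for positive-definite functions. \emph{Illinois J. Math.}, 7:532--539, 1963.
\bibitem{schoenberg} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39:811--841, 1938.
\bibitem{vershik} A.~M. Vershik. Some characteristic properties of Gaussian stochastic processes. \emph{Theory Probab. Appl.}, 9:353--356, 1964.
\bibitem{wainwright} M.~J. Wainwright and E.~P. Simoncelli. Scale mixtures of Gaussians and the statistics of natural images. In \emph{Advances in Neural Information Processing Systems 12}, 2000.
\bibitem{wilson} D.~B. Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In \emph{Monte Carlo Methods}, Fields Institute Communications 26. AMS, 2000.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}
\begin{proof}
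Let $\mathcal{B}\subset\Tc$ be the convex cone of matrices that have a spectral density bounded away from zero and infinity. It is open, because we may add to $f$ any small real even trigonometric polynomial. Suppose that an admissible $\msigma$, with spectral density $f$, lies outside $\mathcal{B}$. Then some linear functional is positive on $\mathcal{B}$ and nonpositive at $\msigma$. By~\eqref{eq:adm}, it acts on spectral densities by integration against a trigonometric polynomial $p$. Positivity on $\mathcal{B}$ gives $p\ge0$ and $p\not\equiv0$. So $p>0$ almost everywhere and $\int pf>0$, a contradiction.

For the filter, we may assume that $f$ is even and $1\le f\le\kappa$. All norms below are supremum norms, and degrees are counted in each variable. We use three standard facts~\cite{devore}.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item Convolution $J_n$ with the product Jackson kernel of degree at most $n$ is a positive operator, preserves constants, and satisfies $\|J_nF-F\|\le C\Lip(F)/n$.
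\item Convolution $V$ with the product de la Vall\'ee Poussin kernel has norm at most $3^d$, returns polynomials of degree at most $2k$, and preserves the Fourier coefficients of degree at most $k$.
\item A polynomial $F$ of degree $n$ has $\Lip(F)\le Cn\|F\|$ (Bernstein's inequality).
\end{itemize}
Choose an integer $M=M(d,\kappa)\ge2$ such that
\[
\|V(f-J_{Mk}f)\|=\|Vf-J_{Mk}Vf\|\le C\kappa/M\le1/4.
\]
For a real even polynomial $u$ of degree at most $2k$ with $\|u\|\le1/2$, put $F_u=J_{Mk}f+u$. Then $1/2\le F_u\le\kappa+1$, and $\Lip(\sqrt{F_u})\le C(d,\kappa)k$. So for a large integer $M'=M'(d,\kappa)$, the polynomial $p_u=J_{M'k}\sqrt{F_u}$ satisfies $\|F_u-p_u^2\|\le3^{-d}/4$. Hence
\[
u\mapsto V(f-J_{Mk}f)+V(F_u-p_u^2)=V(f+u-p_u^2)
\]
maps the compact convex set of such $u$ continuously into itself. By Brouwer's theorem it has a fixed point. There $p_u^2$ and $f$ have the same Fourier coefficients of degree at most $k$. Let $\varphi$ be the sequence of Fourier coefficients of the real even polynomial $p_u$. The field $\varphi*W$ has spectral density $p_u^2$, and so its patch covariance is $\msigma$.
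\end{proof}

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}
\begin{proof}
We build the set in rounds, starting from the empty set. In each round, every site is selected independently with probability $(2L)^{-d}$. A selected site $y$ is a \emph{leader} if no other site of $y+B_{3L}$ is selected. Each leader scans the sites of $y+B_L$ in lexicographic order, and adds a site whenever it is at distance at least $L$ from all points added so far. The regions scanned by different leaders are more than $L$ apart, so there are no conflicts. After a scan, every scanned site is at distance less than $L$ from the set, and its membership can never change again.

A given cube of side $L$ contains a leader with probability
\[
2^{-d}\bigl(1-(2L)^{-d}\bigr)^{(6L+1)^d-1}\ge c,
\]
and it is then scanned entirely. So almost surely every site is scanned, and the limit set has both stated distance properties. The set is final on $B_r$ after $n$ rounds except with probability $C(1+r/L)^d(1-c)^n$. The state of a site after $n$ rounds depends only on inputs within distance $4Ln$. Take $n=\lfloor r/4L\rfloor$.
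\end{proof}

\section{Proof of Lemma~\ref{lem:freq}}\label{app:freq}
\begin{proof}
Put $n=k-1$, and identify $\reals^\Lambda$ with the real polynomials of degree at most $n$ in each of $z=e^{i\theta^{(1)}}$ and $w=e^{i\theta^{(2)}}$. For sets $A=-A$ and $B=-B$ of $n$ angles each, the polynomials
\[
p_1=\prod_{\alpha\in A}(z-e^{i\alpha}w),\qquad p_2=\prod_{\beta\in B}(zw-e^{i\beta})
\]
belong to $\reals^\Lambda$. Their common zeros on the torus form the symmetric set
\[
Z=\{\theta:\ \theta^{(1)}-\theta^{(2)}\in A,\ \theta^{(1)}+\theta^{(2)}\in B\},
\]
which has $2n^2$ points.

\emph{Step 1: property (b).} Take $A=\{\alpha:e^{in\alpha}=1\}$ and $B=\{\beta:e^{in\beta}=-1\}$. These sets are disjoint, so no $\theta\in Z$ has $\theta=-\theta$. Write $Z=\{\pm\theta_1,\dots,\pm\theta_m\}$. Let $t=(\lfloor n/2\rfloor,0)$. At the coordinate vector $\vu=\delta_t$, the Jacobian of the map in (b) is
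\begin{equation}\label{eq:jac}
\bigl(2\cos(\theta_j\cdot(s-t))\bigr)_{j\le m,\ s\in\Lambda}.
\end{equation}
We show that it has rank $m$.

The set $Z$ is a coset of the annihilator of the lattice $\mathbb{L}=\Z(n,n)+\Z(n,-n)$. So the functions $e^{i\theta\cdot r}$, with $r$ running through a full system of residues modulo $\mathbb{L}$, span all functions on $Z$. The functions $\cos(\theta\cdot r)$ then span the even ones. Congruent vectors $r$ give the same cosine on $Z$ up to sign. It therefore suffices that $(\Lambda-t)\cup(t-\Lambda)$ meet every residue class.

Now $-\Lambda=\Lambda-(n,n)$. After a shift by $t$, this union is thus congruent to $\Lambda\cup(\Lambda+2t)$. That set contains $\{0,\dots,2n-1\}\times\{0,\dots,n-1\}$, which is a full system of residues. Hence~\eqref{eq:jac} has rank $m$, and (b) holds. The rank is unchanged by small perturbations of the $\theta_j$.

\emph{Step 2: distinct first coordinates.} Move the elements of $A$ and $B$ other than $0$ and $\pi$ slightly, in opposite pairs, with an independent parameter for each pair. Consider an equation $\alpha+\beta=\alpha'+\beta'$ with $(\alpha,\beta)\ne(\alpha',\beta')$. It requires $\beta\ne\beta'$. Since $0\notin B$, at most one element of $B$ is held fixed, so $\beta-\beta'$ depends nontrivially on the parameters. For a generic perturbation, all $n^2$ sums $\alpha+\beta$ are therefore distinct.

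As $2\theta^{(1)}=\alpha+\beta$, the $2n^2$ points of $Z$ now have distinct first coordinates. Since $Z=-Z$, none of these coordinates is $0$ or $\pi$. Thus the numbers $x_j=\tan(\theta_j^{(1)}/2)$ are finite and nonzero, and have distinct absolute values.

\emph{Step 3: property (c).} For a small real $\lambda$, replace $p_i$ by
\[
(1-\lambda z)^n\,p_i\Bigl(\frac{z-\lambda}{1-\lambda z},\,w\Bigr),
\]
which again lies in $\reals^\Lambda$. This M\"obius substitution leaves the second coordinates of the common zeros unchanged. It moves $\theta_j^{(1)}$ to $2\arctan(\eta x_j)$, where $\eta=(1-\lambda)/(1+\lambda)$. The derivatives $2x_j/(1+\eta^2x_j^2)$ with respect to $\eta$ have distinct poles, so they are linearly independent. Every nontrivial integer combination of the first coordinates is thus a nonconstant analytic function of $\eta$, and it lies in $2\pi\Z$ for only countably many $\eta$. A small $\lambda$ that avoids all these values gives (a), (b) and (c).
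\end{proof}

\end{document}
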